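# The exact number of separable oracle calls for nonlinear Γ-counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelhütte and Liers reduce the Γ-counterpart of a program with $m$ terms under linear interval uncertainty to $O(m2^m)$ nominal programs with constraints on the order of the deviations. They ask when polynomially many suffice. We study this question for a black box that minimizes any separable function of the terms and may use the order of the deviations in any way. Let $1\le\Gamma<m$, and let the terms have at most $D\ge\Gamma$ positive deviation values, counted term by term. The worst-case number of calls needed for an exact solution is precisely
$$\min\left\{\binom m\Gamma,\ \left\lfloor\frac{D-\Gamma}2\right\rfloor+1\right\}.$$
Thus, no combination of subset enumeration and threshold enumeration improves on the better of the two. Even with separable side constraints, deterministic algorithms need $\binom m\Gamma$ objectives and constraints in total when $D$ is unrestricted. For convex side constraints, numbers with $O(m)$ bits suffice to show this. We also quantify the benefit of auxiliary variables and of coupled terms, and we give pseudo-polynomial bounds for deadline uncertainty that are tight up to a constant factor.

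## 1 Introduction

A major attraction of Γ-uncertainty is that existing solvers can be reused. Bertsimas and Sim [4] showed that a binary linear program with $m$ uncertain costs can be protected against Γ deviations by solving $m+1$ nominal programs. Adelhütte and Liers [1] extended the model to sums of nonlinear terms. Their reformulations have different drawbacks. One enumerates thresholds and grows with the number of values that the terms take. Another enumerates subsets, grows exponentially in $m$, and needs a solver that accepts constraints on the order of the deviations. The compact ones add $m+1$ variables or give up the separable form of the objective.

In their conclusion, the authors ask when the exponential number of programs can be made polynomial. We answer this for black-box solvers, and we show that the drawbacks cannot all be avoided at once.

**Contribution:** Throughout, $1\le\Gamma<m$, solutions must be exact, and the feasible set is accessible only through an oracle.

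1. For separable objectives and arbitrary use of the order of the deviations, we determine the worst-case number of calls exactly (Theorem 3.3). For randomized algorithms with error probability $\varepsilon$, the lower bound loses only a factor $1-2\varepsilon$.
2. With separable side constraints, deterministic algorithms still need $\binom m\Gamma$ functions in total. For convex constraints, this holds with $O(m)$-bit numbers (Theorem 3.4). For arbitrary ones, it holds with very large numbers (Theorem 3.5).
3. For $\Gamma=\lfloor m/2\rfloor$ and unrestricted values, $\Theta(m/\log m)$ continuous auxiliary variables, entering linearly, are necessary and sufficient for a deterministic algorithm with calls of polynomial total size (Corollary 3.6).
4. If the objective may couple terms along a graph, the independence number determines the logarithm of the number of calls up to a factor $O(\log m)$ (Theorem 3.7).

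**Outline:** Section 2 recalls the known reformulations and defines the oracles. Section 3 constructs one family of instances and derives all four results from it. Section 4 applies them to models from [1], including deadline uncertainty. Section 5 concludes.

**Literature review:** Threshold enumeration appears in [4] and, for $k$-sum objectives, in [13, 15, 14]. The number of thresholds was reduced in [2] and then roughly halved by Lee and Kwon [11]. Assignment structures are treated in [5, 1]. The upper bounds in Theorem 3.3 are small refinements of [1] and [11]. Our main contribution is the lower bounds.

Buchheim [6] ruled out oracle-polynomial algorithms for general uncertainty sets, given a linear oracle. Tan and Gao [16, Proposition 3.3] bound from below the size of fixed lists of dual parameters for budgeted min–max–min problems. Neither result covers adaptive, nonlinear or constrained calls for a Γ-counterpart.

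Our proofs borrow three ideas. Points that no single call can find together resemble the hiding sets of Kaibel and Weltge [10]. The binary search behind our instances is the standard adversary for learning thresholds, cf. [12]. Monochromatic homothetic copies were used for lower bounds by Chandra, Furst and Lipton [7].

## 2 Our modeling framework

### 2.1 Revisiting the Γ-counterpart

We write $[m]=\{1,\dots,m\}$, $[m]_0=[m]\cup\{0\}$ and $z^+=\max\{0,z\}$. Term $i\in[m]$ is a function $f_i(x,u^i)$ with uncertainty set $\mathcal U_i$ and nominal scenario $\bar u^i\in\mathcal U_i$. Its *nominal cost* and its *deviation* are
$$c_i(x):=f_i(x,\bar u^i),\qquad \theta^i(x):=\sup_{u^i\in\mathcal U_i}f_i(x,u^i)-c_i(x).$$
We assume that all deviations are finite and set $\theta^0:=0$. The Γ-counterpart of [1] is
$$\min_{x\in\mathcal X}F(x),\qquad F(x):=\sum_{i\in[m]}c_i(x)+\max_{S\subseteq[m],\,|S|=\Gamma}\ \sum_{i\in S}\theta^i(x).\tag{1}$$
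The known reformulations rest on the identity
$$F(x)=\min_{\tau\in\mathbb R}\Big\{\Gamma\tau+\sum_{i\in[m]}\big(c_i(x)+(\theta^i(x)-\tau)^+\big)\Big\}.\tag{2}$$
The minimum is attained at every $\tau$ between the $(\Gamma+1)$-th and the Γ-th largest deviation [13].

Fixing $\tau$ gives threshold enumeration. Linearizing (2) with $m+1$ new variables gives [1, Lemma 3.1]. Substituting $\tau=\theta^k(x)$ gives the $m+1$ programs of [1, Lemma 3.2], in which term $k$ is coupled with all others. Finally, [1, Theorem 3.10] removes the coupling by optimizing over each of the $(m+1)2^m$ sets
$$\mathcal X_{k,Q}:=\{x\in\mathcal X:\ \theta^q(x)\ge\theta^k(x)\ \forall q\in Q,\ \ \theta^q(x)\le\theta^k(x)\ \forall q\in[m]\setminus Q\},$$
where $k\in[m]_0$ and $Q\subseteq[m]$.

### 2.2 Introduction of the oracle model

An *instance* consists of the terms, Γ and a finite ground set $\mathcal Y$. These data are known, while the nonempty feasible set $\mathcal X\subseteq\mathcal Y$ is unknown. A *level* of the instance is a pair $(i,d)$ such that $d>0$ and $\theta^i(x)=d$ for some $x\in\mathcal Y$.

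**Definition 2.1.** A real function $g=\sum_i g_i$ is *separable* if each $g_i(x)$ depends on $x$ only through the function $f_i(x,\cdot)$. The *pattern* of $x$ is the list of signs of $\theta^i(x)-\theta^j(x)$ for $i,j\in[m]_0$. A function $\omega\colon\mathcal Y\to\mathbb R\cup\{\infty\}$ is *ordinal* if it depends only on the pattern. A *separable call* specifies such $g$ and $\omega$. It returns a minimizer of $g+\omega$ over $\mathcal X$, or reports that the minimum is $\infty$.

Every nominal program is a separable call, also when it is restricted to $\mathcal X_{k,Q}$. An algorithm may choose its calls adaptively and has unlimited computing power. It must return an optimal solution of (1) for every $\mathcal X$, however the oracle breaks ties. We count its calls for the worst $\mathcal X$.

The following standard argument also applies to the stronger calls introduced later.

**Lemma 2.2.** *Let $\mathcal X_0,\mathcal H\subseteq\mathcal Y$ with $\mathcal X_0\ne\emptyset$ and $F(x)<\min_{\mathcal X_0}F$ for all $x\in\mathcal H$. Say that a call* detects *$x\in\mathcal H$ if its optimal value over $\{x\}$ is smaller than its optimal value over $\mathcal X_0$.*

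*When a deterministic algorithm runs on $\mathcal X_0$, every $x\in\mathcal H$ is detected by one of its calls. For a randomized algorithm with error probability at most $\varepsilon$, each $x\in\mathcal H$ is detected with probability at least $1-2\varepsilon$.*

*Proof.* If a call does not detect $x$, its answer for $\mathcal X_0$ is also valid for $\mathcal X_0\cup\{x\}$. Let the oracle for $\mathcal X_0\cup\{x\}$ give this answer, and use the same random bits in both runs. If no call detects $x$, both runs have the same output. This output is wrong in at least one run, since the two programs have no common optimal solution. That event has probability at most $2\varepsilon$. ∎

## 3 Lower bounds for programs with uncertain objectives

In our instances, the deviations are the successive test values of a binary search for the threshold $\tau$. A term then reveals which earlier terms are among the Γ largest, but not whether it is among them itself.

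Fix $1\le N\le\binom m\Gamma$. Order the Γ-subsets of $[m]$ lexicographically, so that $S$ precedes $S'$ if $\min(S\triangle S')\in S$. Let $S_1,\dots,S_N$ be the *last* $N$ sets, in this order. From now on, $S$ ranges over this list unless stated otherwise. For $k\in[N-1]$, put
$$a_k:=\min(S_k\triangle S_{k+1}).$$
We have $a_k<m$ because both sets have the same size. We say that $S$ *passes* $k$ if $S\cap[a_k-1]=S_k\cap[a_k-1]$, and we set $I(S):=\{a_k: S\text{ passes }k\}$.

**Lemma 3.1.**

1. *If $S_n$ passes $k$, then $a_k\in S_n$ if and only if $n\le k$. Different numbers $k$ passed by $S_n$ have different $a_k$.*
2. *Any two different sets $S,S'$ pass a common $k$ with $a_k\in S\triangle S'$.*
3. *If $i\in S\setminus I(S)$, then $i>m-\Gamma$.*

*Proof.* Fix $i\in[m]$ and $P\subseteq[i-1]$. The listed sets with $S\cap[i-1]=P$ are consecutive, and those containing $i$ come first. If some of them contain $i$ and some do not, then exactly one $k$ satisfies $a_k=i$ and $S_k\cap[i-1]=P$. It is the position of the last one containing $i$. Otherwise, there is no such $k$. This proves 1, and taking $i=\min(S\triangle S')$ proves 2.

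If $i\in S$ and $i\le m-\Gamma$, then some $j>i$ is missing from $S$. The set $(S\setminus\{i\})\cup\{j\}$ comes after $S$ and is therefore listed. Hence $i\in I(S)$, which proves 3. ∎

Define
$$t_i(S):=\begin{cases}k,& S\text{ passes }k\text{ and }a_k=i,\\ N,& i\in S\setminus I(S),\\ 0,&\text{otherwise.}\end{cases}$$
By Lemma 3.1, $t_i(S_n)\ge n$ for $i\in S_n$ and $t_i(S_n)\le n-1$ for $i\notin S_n$.

Our points are $x=(c,y)\in\mathbb Z_{\ge0}^m\times\mathbb Z_{\ge0}^m$, with terms
$$f_i(x,u^i)=u^i_1c_i+u^i_2y_i,\qquad \mathcal U_i=\{1\}\times[0,1],\qquad \bar u^i=(1,0).\tag{3}$$
This is linear interval uncertainty as in [1, Theorem 3.10]. We have $c_i(x)=c_i$ and $\theta^i(x)=y_i$, and the separable functions are the sums $\sum_i g_i(c_i,y_i)$.

Let $R\ge3$ be an integer, $T:=mR(N+1)$ and $\mathcal B:=\{0,\dots,R-1\}^{2m-2}$. For $\delta=(\gamma_i,\eta_i)_{i<m}\in\mathcal B$ and $h\in[R]_0$, define the point $x(S,\delta,h)$ by
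$$y_i=\begin{cases}R\,t_i(S)+\eta_i,&i\in I(S),\\ R\,t_i(S),&i\notin I(S),\end{cases}\qquad c_i=\gamma_i\ \ (i<m),\qquad c_m=T+h-\sum_{i<m}c_i-\sum_{i\in S}y_i .$$
These points have three properties.

- **(P1)** All coordinates lie in $[0,T+R]$. The Γ largest deviations are those in $S$, so $F(x(S,\delta,h))=T+h$.
- **(P2)** The pattern depends only on $S$. Indeed, the numbers $t_i(S)$ for $i\in I(S)$ are distinct elements of $[N-1]$, and all other deviations equal $0$ or $RN$.
- **(P3)** For fixed $S$ and $h$, the point is an affine function of $\delta$.

Now fix $\delta^0=(\gamma^0_i,\eta^0_i)_{i<m}$ and an integer $h\ge1$ with $\delta^0+h\{0,1,2\}^{2m-2}\subseteq\mathcal B$. For $J\subseteq[m]$, obtain $\delta(J)$ from $\delta^0$ by adding $(0,2h)$ to the $i$-th pair if $i\in J$, and $(h,0)$ otherwise. With $\bar S:=[m]\setminus S$ and $i\in I(S)$, put
$$\begin{aligned}v^S&:=x(S,\delta(\bar S),0),& v^{S,i}&:=x(S,\delta(\bar S\triangle\{i\}),h),\\ w^S&:=x(S,\delta(S),h),& w^{S,i}&:=x(S,\delta(S\triangle\{i\}),0).\end{aligned}$$
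A separable function $g$ *supports* $S$ if
$$g(v^{S,i})>g(v^S)\ \ \forall i\in I(S)\qquad\text{or}\qquad g(w^S)>g(w^{S,i})\ \ \forall i\in I(S).$$

**Lemma 3.2.** *For fixed $\delta^0$ and $h$, a separable function supports at most one of $S_1,\dots,S_N$.*

*Proof.* Let $S$ pass $k$ and let $i=a_k$. In any point $x(S,\delta(J),\cdot)$, the pair $(c_i,y_i)$ equals
$$\pi_k^+:=(\gamma_i^0,\ Rk+\eta^0_i+2h)\ \text{ if } i\in J,\qquad \pi_k^-:=(\gamma^0_i+h,\ Rk+\eta_i^0)\ \text{ if } i\notin J.$$
These two pairs do not depend on $S$.

Consider the move from $v^S$ to $v^{S,i}$, or from $w^{S,i}$ to $w^S$. It replaces $\pi_k^-$ by $\pi_k^+$ if $i\in S$, and $\pi_k^+$ by $\pi_k^-$ if $i\notin S$. In both cases, $\sum_{j<m}c_j+\sum_{j\in S}y_j$ grows by exactly $h$. Hence $c_m$ is unchanged, and the move affects only term $i$.

Consequently, if $g$ supports $S$, then $g_i(\pi_k^+)-g_i(\pi_k^-)$ is positive for $i\in S$ and negative for $i\notin S$. By part 2 of Lemma 3.1, two different sets would impose opposite signs on the same number. ∎

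### 3.1 Separable calls

**Theorem 3.3.** *Let $1\le\Gamma<m$, $D\ge\Gamma$ and*
$$N:=\min\left\{\binom m\Gamma,\ \left\lfloor\frac{D-\Gamma}2\right\rfloor+1\right\}.$$
*Every instance with at most $D$ levels can be solved with $N$ non-adaptive separable calls.*

*Conversely, there is an instance of the form (3) with at most $D$ levels and coordinates of size $O(mN)$ on which every deterministic algorithm needs $N$ separable calls. On this instance, every randomized algorithm with error probability at most $\varepsilon$ needs $(1-2\varepsilon)N$ calls in expectation.*

*Proof.* For the upper bound, it suffices to give objectives that are at least $F$ everywhere, such that at each point one of them equals $F$. The best returned point is then optimal.

First, for every Γ-subset $S$ of $[m]$, minimize $\sum_ic_i(x)+\sum_{i\in S}\theta^i(x)$ plus the ordinal function that is $0$ if $S$ consists of Γ largest deviations and $\infty$ otherwise. This takes $\binom m\Gamma$ calls.

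Alternatively, list the values of the levels as $d_1\ge d_2\ge\cdots$, with one entry per level, and continue the list with zeros. Let $s(x)$ be the number of positive deviations of $x$, which is an ordinal function. Minimize
$$F_\tau(x):=\sum_i\big(c_i(x)+(\theta^i(x)-\tau)^+\big)+\tau\min\{\Gamma,s(x)\}$$
for $\tau=d_j$, where $j=\Gamma+1,\Gamma+3,\dots$ and $j\le D+1$. This takes $\lfloor(D-\Gamma)/2\rfloor+1$ calls. There are two cases.

- If $s(x)\le\Gamma$, then $F_\tau(x)=\sum_ic_i(x)+\sum_{i:\,\theta^i(x)>0}\max\{\theta^i(x),\tau\}\ge F(x)$. Equality holds for the last $j$, since it is at least $D$.
- If $s(x)>\Gamma$, then $F_\tau(x)\ge F(x)$ by (2). Let $j_1<j_2<\cdots$ be the positions of the levels attained by $x$. Then $\Gamma\le j_\Gamma<j_{\Gamma+1}\le D$, so one of the indices $j_\Gamma$ and $j_\Gamma+1$ is used. It gives equality in (2).

For the lower bound, take $R=3$, $\delta^0=0$ and $h=1$. Let $\mathcal H$ consist of the $N$ points $v^S$, let $\mathcal X_0$ consist of all points $x(S,\delta(J),1)$, and let $\mathcal Y=\mathcal X_0\cup\mathcal H$. By part 3 of Lemma 3.1, every level is one of
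$$(a_k,3k),\ (a_k,3k+2)\quad(k\in[N-1]),\qquad (i,3N)\quad(m-\Gamma<i\le m).$$
Hence there are at most $2(N-1)+\Gamma\le D$ levels.

By (P1), Lemma 2.2 applies. Suppose that a call $g+\omega$ detects $v^S$. Then $\omega(v^S)$ is finite, and by (P2) it equals $\omega(v^{S,i})$. Since $v^{S,i}\in\mathcal X_0$, we obtain $g(v^{S,i})>g(v^S)$ for all $i\in I(S)$, so $g$ supports $S$. By Lemma 3.2, each call detects at most one point of $\mathcal H$. Both lower bounds now follow from Lemma 2.2. ∎

For $N=\binom m\Gamma$, all numbers have $O(m)$ bits. The ground set only serves to bound the number of levels, and the lower bound persists if we enlarge it to an integer box. Thus, even a solver that optimizes over all sets $\mathcal X_{k,Q}$ and accepts arbitrary separable objectives needs $\Omega(2^m/\sqrt m)$ calls for $\Gamma=\lfloor m/2\rfloor$.

### 3.2 Side constraints and auxiliary variables

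A *constrained call* with $r\ge0$ auxiliary variables solves
$$\min\big\{\omega(x)+g_0(x)+A_0p:\ x\in\mathcal X,\ p\in\mathbb R^r,\ g_j(x)+A_jp\le0\ \ \forall j\in[s]\big\},\tag{4}$$
or reports that the value is $\pm\infty$. Here, $\omega$ is ordinal, the $g_j$ are separable, and the $A_j$ are row vectors. The *size* of the call is $s+1$, so constraints on the pattern remain free. It is necessary to count constraints: a single call with $r=1$ and $\binom m\Gamma$ constraints solves (1).

For the terms (3), call a constraint $g(x)\le0$ *κ-tame* if $g$ is defined on $\mathbb R^{2m}_{\ge0}$ and the truth value of the constraint changes at most κ times along each line segment. Linear and convex constraints are 2-tame.

**Theorem 3.4.** *Let $1\le N\le\binom m\Gamma$ and let $\kappa\ge1$ be an integer. There is an instance of the form (3), with at most $5\kappa m^2N^3$ levels and coordinates of size $O(\kappa m^3N^3)$, that has the following property. Every deterministic algorithm using calls (4) with $r=0$ and κ-tame side constraints needs calls of total size at least $N$. The objectives $g_0$ may be arbitrary separable functions.*

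*Proof.* Let $R=4\kappa m^2N^2+2$ and
$$\mathcal X_0:=\{x(S,\delta,h):\delta\in\mathcal B,\ h\in[R]\},\qquad\mathcal H:=\{x(S,\delta,0):\delta\in\mathcal B\},\qquad\mathcal Y:=\mathcal X_0\cup\mathcal H,\tag{5}$$
where $S$ ranges over the list. There are at most $R(N-1)+\Gamma\le RN\le5\kappa m^2N^3$ levels. Suppose that the calls made on $\mathcal X_0$ have total size less than $N$.

Take $h=1$ and draw $\delta^0$ uniformly from $\mathcal B':=\{0,\dots,R-3\}^{2m-2}$. Fix $S$, one side constraint, a set $J$ and $e\in\{0,1\}$. The vector $z:=\delta(J)-\delta^0$ does not depend on $\delta^0$. It is nonzero and nonnegative, and $\|z\|_1<2m$.

Partition $\mathcal B'$ into maximal progressions with difference $z$. Each starts at a point $\delta$ with $\delta-z\notin\mathcal B'$, so there are at most $2m(R-2)^{2m-3}$ of them. Extend each progression by one step, which stays in $\mathcal B$. By (P3), the map $x(S,\cdot,e)$ sends it, in order, into a line segment. By tameness, the constraint therefore has different truth values at $x(S,\delta^0,e)$ and $x(S,\delta(J),e)$ with probability at most $2m\kappa/(R-2)$.

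For each $S$, the points $v^S,v^{S,i},w^S,w^{S,i}$ involve at most $2m$ pairs $(J,e)$. There are $N$ sets and fewer than $N$ side constraints, so the probability that any such difference occurs is less than
$$N\cdot N\cdot2m\cdot\frac{2m\kappa}{R-2}=1.$$
Choose $\delta^0$ for which none occurs. For every $S$, each side constraint then has one truth value on $v^S$ and all $w^{S,i}$, and one truth value on $w^S$ and all $v^{S,i}$.

By Lemma 2.2, some call detects $v^S$. Its side constraints hold at $v^S$, and hence at all $w^{S,i}$. If one of them fails at $w^S$, its function supports $S$. Otherwise, all points $v^{S,i}\in\mathcal X_0$ satisfy them, and $g_0$ supports $S$ by (P2).

Thus, all $N$ sets are supported by fewer than $N$ separable functions. This contradicts Lemma 3.2. ∎

In particular, with convex side constraints and at most $D$ levels, the worst-case total size is at least
$$\min\left\{\binom m\Gamma,\ \Big\lfloor\big(D/(10m^2)\big)^{1/3}\Big\rfloor\right\}.$$
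It is therefore polynomial in $m$ only if the bound of Theorem 3.3 already is.

To remove tameness, we use Gallai's theorem [8, Section 2.3]: *For all integers $q,n\ge1$ and every finite $V\subseteq\mathbb Z^n$, there is an $R$ such that every $q$-coloring of $\{0,\dots,R-1\}^n$ contains a monochromatic set $\delta^0+hV$ with an integer $h\ge1$.* The resulting numbers are very large, and we make no claim about their encoding length.

**Theorem 3.5.** *For all $1\le\Gamma<m$, there is an instance of the form (3) with the following property. For every $r\ge0$, every deterministic algorithm using calls (4) with at most $r$ auxiliary variables makes, for some $\mathcal X$, calls whose sizes $K_1,K_2,\dots$ satisfy*
$$\sum_j K_j^{\,r+1}\ \ge\ \binom m\Gamma .$$

*Proof.* Let $N=\binom m\Gamma$. Choose $R$ by Gallai's theorem for $N^N$ colors and $V=\{0,1,2\}^{2m-2}$, and use the sets (5). Run the algorithm on $\mathcal X_0$. We may assume that it makes fewer than $N$ calls.

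Consider a call of size $K$ that detects some point. Since $\mathcal H$ is finite, there is a real $\nu$ that is smaller than the value of the call over $\mathcal X_0$ and at least its value at each detected point. Let $\omega(x)<\infty$. By Farkas' lemma, the value at $x$ is at most $\nu$ if and only if
$$\sum_{j=0}^s\lambda_jg_j(x)\le\lambda_0\big(\nu-\omega(x)\big)\tag{6}$$
holds for every extreme ray λ of the cone $\{\lambda\ge0:\sum_j\lambda_jA_j=0\}$. An extreme ray is determined by its support, which has at most $r+1$ elements. Hence there are at most $K^{r+1}$ inequalities (6), and their left-hand sides are separable.

Color $\delta\in\mathcal B$ by the $N$-tuple that records, for each $S$, the first call detecting $x(S,\delta,0)$. These calls exist by Lemma 2.2. Choose $\delta^0$ and $h$ such that $\delta^0+hV$ is monochromatic.

For each $S$, one call now detects all points $w^{S,i}$, so they satisfy all its inequalities (6). The point $w^S$ has the same finite value of ω by (P2). Since $w^S\in\mathcal X_0$, it violates one of these inequalities. The left-hand side of that inequality supports $S$. By Lemma 3.2, there are at least $N$ inequalities (6) over all calls. ∎

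**Corollary 3.6.** *Let $\Gamma=\lfloor m/2\rfloor$. A deterministic algorithm that solves all instances by calls (4) of total size polynomial in $m$ needs $\Omega(m/\log m)$ auxiliary variables in some call. One call of size $O(m^2)$ with $O(m/\log m)$ auxiliary variables suffices.*

*Proof.* If the total size is $K$, Theorem 3.5 gives $K^{r+1}\ge2^m/(m+1)$. This proves the lower bound.

For the upper bound, split $[m]$ into $O(m/\log m)$ blocks $M_j$ of size at most $\lceil\log_2m\rceil$. Minimize $\sum_ic_i(x)+\Gamma\tau+\sum_jp_j$ subject to
$$p_j\ge\sum_{i\in Q}(\theta^i(x)-\tau)\qquad\text{for all }j\text{ and all }Q\subseteq M_j.$$
The smallest feasible $p_j$ is $\sum_{i\in M_j}(\theta^i(x)-\tau)^+$, so this call solves (1) by (2). ∎

### 3.3 Coupled terms

Let $G$ be a graph on $[m]$ with independence number $\alpha(G)$. A function is *$G$-coupled* if it is a sum of real functions, each of which depends on $x$ only through the functions $f_i(x,\cdot)$ for $i$ in one clique of $G$. A *$G$-call* minimizes a $G$-coupled function plus an ordinal function over $\mathcal X$. The edgeless graph gives separable calls, and the complete graph covers [1, Lemma 3.2].

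**Theorem 3.7.** *Let $\beta:=\min\{\alpha(G),\Gamma,m-\Gamma\}$. Every instance can be solved with $m^\beta$ $G$-calls, and on some instance every deterministic algorithm needs at least $2^\beta/(\beta+1)$ of them. In particular, a class of graphs closed under induced subgraphs admits polynomially many calls for all Γ if and only if its independence numbers are bounded.*

*Proof.* Since $\binom m\Gamma\le m^{\min\{\Gamma,m-\Gamma\}}$, it suffices for the upper bound to give $m^{\alpha(G)}$ calls.

Rank the terms at $x$ by decreasing deviation, breaking ties by index, and let $S(x)$ consist of the first Γ. Starting from $S(x)$, repeatedly select the last-ranked remaining term and delete it together with its neighbors. The selected terms $k_1,\dots,k_\ell$ are independent in $G$, and the sequence depends only on the pattern. At most $m^{\alpha(G)}$ sequences occur.

For $i\in[m]$, let $k(i)$ be the first selected term that equals $i$ or is adjacent to it, if there is one. Then $i\in S(x)$ if and only if $k(i)$ exists and $i$ is ranked no later than $k(i)$. Indeed, a term $i\in S(x)$ still remains when $k(i)$ is selected. The converse holds because $k(i)\in S(x)$.

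On the points that produce a given sequence, we therefore have
$$F(x)=\sum_ic_i(x)+\sum_{i:\,k(i)\text{ exists}}\theta^i(x)\cdot\mathbf 1\big[i\text{ is ranked no later than }k(i)\big].$$
The right-hand side is $G$-coupled, and the restriction to these points is ordinal. One call per sequence suffices.

The lower bound is trivial for $\beta=1$. For $\beta\ge2$, put $\Gamma':=\lfloor\beta/2\rfloor$. On an independent set of size β, place the instance of Theorem 3.3 with β terms, budget $\Gamma'$ and $N=\binom\beta{\Gamma'}$. Let the other terms be independent of $x$. Give $\Gamma-\Gamma'$ of them a deviation larger than all levels, and give the rest deviation zero. This is possible because $\Gamma'\le\Gamma$ and $\beta\le m-\Gamma$.

Then $F$ changes only by a constant, and every $G$-call is a separable call for the small instance. Hence $\binom\beta{\Gamma'}\ge2^\beta/(\beta+1)$ calls are needed.

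Finally, a class that is closed under induced subgraphs and has unbounded independence numbers contains all edgeless graphs. For these, Theorem 3.3 gives an exponential lower bound. ∎

## 4 Practical examples

**Linear programs under uncertainty.** The terms (3) have two coefficients each, but scalar terms are just as hard.

**Example 4.1.** Split each term (3) into a certain term $c_i$ and an uncertain term $u_iy_i$ with $u_i\in[0,1]$ and $\bar u_i=0$. This preserves $F$, the levels and the information in the pattern. Every separable function of the $2m$ new terms is separable in the pairs $(c_i,y_i)$. Hence the lower bounds of Theorems 3.3–3.5 hold for $m$ uncertain and $m$ certain scalar terms.

Now introduce one binary variable for each value of each term. The result is a program $\min u^TBx$ with the assignment structure of [1, Corollary 3.12], and linear functions of the binary variables are separable. That corollary uses one call per entry of the blocks of $B$, plus one. By Theorem 3.3, about half as many calls as there are positive uncertain entries are necessary in the worst case. This holds already when the number of rows is logarithmic in the number of entries.

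**Example 4.2.** The oracle of [1, Theorem 3.10] itself only minimizes linear functions of the terms over the sets $\mathcal X_{k,Q}$. For this weaker oracle, the worst-case number of calls is exactly
$$\min\{\Gamma,m-\Gamma\}\binom m\Gamma .$$

For the upper bound, note that the sets $\mathcal X_{k,Q}$ with $|Q|=\Gamma$ and $k\in Q$ cover $\mathcal X$. So do those with $|Q|=\Gamma$ and $k\in[m]\setminus Q$. On each of them, $F=\sum_ic_i+\sum_{i\in Q}\theta^i$.

For the lower bound, take $f_i=u_ix_i$ with $u_i\in[0,1]$ and $\bar u_i=0$. Let $\mathcal X_0$ consist of the vectors $3\cdot\mathbf 1_S$ for all Γ-subsets $S$ of $[m]$, so that $F=3\Gamma$ on $\mathcal X_0$. For $i\in S$, $j\notin S$ and $S'=(S\setminus\{i\})\cup\{j\}$, put $2\cdot\mathbf 1_S+\mathbf 1_{S'}$ into $\mathcal H$. This point has $F=3\Gamma-1$ and is a convex combination of $3\cdot\mathbf 1_S$ and $3\cdot\mathbf 1_{S'}$.

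If the point satisfies the constraints of $\mathcal X_{k,Q}$ with $k\notin\{i,j\}$, then so do both endpoints, because $\theta^k\in\{0,3\}$. It is then not detected. A detecting call must therefore have $k=i$ and $Q\setminus\{k\}=S\setminus\{i\}$, or $k=j$ and $Q\setminus\{k\}=S$. Hence each call detects at most $\max\{\Gamma,m-\Gamma\}$ of the $\Gamma(m-\Gamma)\binom m\Gamma$ points of $\mathcal H$, and Lemma 2.2 gives the claim.

Maximizing over Γ, the bound $O(m2^m)$ of [1] improves to $\Theta(\sqrt m\,2^m)$ and no further.

**Deadline uncertainties.** The logistics model of [1] has terms $f_i(x,b_i)=(x_i-b_i)^+$ with due times $b_i\in[\bar b_i-\Delta b_i,\bar b_i]$. In [1, Example 4.5], it is reduced to $2m+1$ programs, $m$ of which couple one arrival time with all others. One might hope to use instead a solver for general time windows, which accepts a separate penalty function for every task [9].

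**Example 4.3.** Suppose that there are $m$ tasks with uncertain due times and any number with certain ones. Let all times be integral, and let $\Delta b_i\le\Delta$ for an integer $\Delta\ge3$. Then the worst-case number of separable calls lies between
$$\min\left\{\binom m\Gamma,\ \lfloor\Delta/3\rfloor\right\}\qquad\text{and}\qquad\min\left\{\binom m\Gamma,\ \Delta+1\right\}.$$

For the upper bound, $\binom m\Gamma$ calls suffice as in Theorem 3.3. Moreover, distinguishing $\tau\ge\Delta b_i$ from $0\le\tau<\Delta b_i$ gives
$$c_i(x)+(\theta^i(x)-\tau)^+=\big(x_i-\bar b_i+(\Delta b_i-\tau)^+\big)^+ .$$
By (2), it suffices to solve the nominal program with due times $\bar b_i-(\Delta b_i-\tau)^+$ for $\tau=0,\dots,\Delta$. A similar shift of due dates is used for $k$-sum lateness in [3].

For the lower bound, take the instance of Theorem 3.3 with $N=\min\{\binom m\Gamma,\lfloor\Delta/3\rfloor\}$. Read $y_i\in[0,3N]$ as the arrival time of a task with $\bar b_i=\Delta b_i=3N$. This task has nominal cost $0$ and deviation $y_i$. Read $c_i$ as the arrival time of a task with certain due time $0$. We obtain the terms of Example 4.1, so $N$ calls are needed.

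Hence, with times encoded in binary, no black-box reduction to a solver with separate penalty functions uses polynomially many calls.

## 5 Conclusion

We determined the worst-case number of separable calls for the nonlinear Γ-counterpart. Enumerating either subsets or thresholds is optimal, down to the last call. When the values are unrestricted, separable side constraints do not reduce the total size below $\binom m\Gamma$. Auxiliary variables and coupled terms do help, and we bounded how much of each is needed.

Our lower bounds concern exact solutions and unknown feasible sets. They do not exclude approximation schemes, or algorithms that exploit the structure of a particular problem. We leave open whether Theorem 3.5 holds with numbers of polynomial encoding length, whether the exponent $1/3$ after Theorem 3.4 can be raised to $1$, and which graph parameter gives the exact number of $G$-calls.
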